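\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Dyson Singularities on the Giant Component and the Resolution of the Central Peak in Sparse Matrix Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how slowly the regularized weight of the central peak in a giant component spectrum can converge as the regularizer $\eps$ tends to zero. We treat configuration models with finite degree variance and i.i.d.\ edge weights $K$, where $|K|$ has a finite positive and a finite negative moment and $\ln|K|$ is non-lattice with variance $\sigma^2$. The error is at most $(\sigma^2+o(1))/\ln^2\eps$ per edge, and this constant is optimal. We characterize the supercritical degree distributions which attain the order $1/\ln^2\eps$, give explicit examples, and compute the amplitude. Finite clusters of supercritical ensembles contribute at most a power of $\eps$.
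\end{abstract}

\section{Introduction}

K\"uhn \cite{Ku16} showed how to extract the giant component contribution to a sparse matrix spectrum, for general configuration models, by adding an indicator variable to the cavity equations. The $\delta$-peaks of that contribution are made visible by a small regularizer $\eps$. This raises the question of how well a peak can be told apart from the states around it, once finite clusters have been removed.

Here we answer this question for the peak at $\lambda=0$. Let $\Delta_{\rm gc}(\eps)$ be the amount by which its regularized weight exceeds its true weight. Let $g$ be the generating function of the degrees, $c$ the mean degree, and $G=g'/c$. For supercritical ensembles with finite degree variance, and weights obeying the moment and non-lattice conditions (K) below, we prove that
\begin{equation}\label{main}
\lim_{\eps\to0}\Delta_{\rm gc}(\eps)\ln^2\eps=
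\begin{cases}
\dfrac{\sigma^2}{2}\Big(\displaystyle\int_0^1\sqrt{g''(x)}\,\rd x\Big)^2&\text{if $1-G$ is an involution,}\\[2mm]
0&\text{otherwise,}
\end{cases}
\end{equation}
where $\sigma^2={\rm Var}\ln|K|$. The first case occurs for $p(k)\propto r^k/k$, $k\ge2$. These ensembles have neither finite clusters nor an atom at zero in the limit. They nevertheless show a spurious central peak which fades only logarithmically, and replacing the Lorentzian by a histogram bin or a Gaussian does not even change the amplitude.

A law of the form $1/\ln^2\eps$ was found by Dyson for the disordered chain \cite{Dy}. Kotowski and Vir\'ag \cite{KV} proved it there for general weights, with amplitude $\sigma^2$. On branching graphs, power laws at the band centre have been observed numerically \cite{Ku08} and derived heuristically \cite{BS}. The weight of the atom at zero was computed by Bordenave, Lelarge and Salez \cite{BLS}; see \cite{HMZ} for weighted matrices. Coste and Salez \cite{CS} analysed the neighbourhood of the atom for unweighted graphs, and Bordenave \cite{Bo26} recently obtained log-H\"older upper bounds under a geometric condition on the graph. We know of no earlier work which gives the asymptotics of a Dyson singularity on a giant component.

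We deduce (\ref{main}) from a formula which also covers weaker logarithmic singularities, such as that of the Erd\H{o}s-R\'enyi graph at $c=e$. It is stated in Sect.~2 and proved in Sects.~3 and~4. Sect.~5 contains the consequences for the giant component.

\section{Spectral Density and Central Peak}

We consider real symmetric matrices $A_{ij}=c_{ij}K_{ij}$. Here $(c_{ij})$ is the adjacency matrix of a configuration model with degree distribution $p(k)$, and the edge weights are independent copies of $K$. We assume:
\begin{itemize}
\item[(D)] $\sum_k k^2p(k)<\infty$ and $p(0)+p(1)<1$.
\item[(K)] $\E|K|^{\gamma}+\E|K|^{-\gamma}<\infty$ for some $\gamma>0$, and $\ln|K|$ is non-lattice, i.e.\ not concentrated on an arithmetic progression.
\end{itemize}
Gaussian, uniform and Cauchy weights satisfy (K). Constant weights do not.

Put $g(x)=\sum_kp(k)x^k$, $c=g'(1)$ and $G=g'/c$. The local limit of the graph is a weighted tree. The number of children has generating function $g$ at the root and $G$ at all other vertices. We call the subtree descending from a non-root vertex a \emph{branch}. The weighted adjacency operator of the tree is almost surely essentially self-adjoint, and the limiting spectral distribution $\rho$ is its expected spectral measure at the root \cite[Lemma 3.1, Theorem 3.2]{Bo25}. For supercritical ensembles, $G'(1)>1$, the decomposition $\rho=\rho_{\rm gc}+\rho_{\rm fc}$ of \cite{Ku16} splits this expectation between infinite and finite trees.

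The height of the regularized density at $\lambda=0$, multiplied by $\pi\eps$, is the apparent weight $w$ of the central peak. We denote its error by $\Delta$:
\[
w=w(\eps)=\int\frac{\eps^2}{\lambda^2+\eps^2}\,\rho(\rd\lambda)\ ,\qquad
\Delta=w-\rho(\{0\})>0\ ,\qquad L=\ln\frac1\eps\ .
\]
Define $\Delta_{\rm gc}$ and $\Delta_{\rm fc}$ in the same way from $\rho_{\rm gc}$ and $\rho_{\rm fc}$.

We shall need the function on $[0,1]$ introduced in \cite{BLS},
\[
M(x)=g(x)+(1-x)g'(x)+g(1-G(x))-1\ .
\]
It satisfies $M'=g''Q$ and $Q'=\theta-1$, where
\[
Q(x)=1-x-G(1-G(x))\ ,\qquad \theta(x)=G'(x)\,G'(1-G(x))\ .
\]
A \emph{maximizer} will mean a point at which $M$ attains its global maximum. Since $Q(0)\ge0\ge Q(1)$, every maximizer is a zero of $Q$, even if it is an endpoint. We call a maximizer \emph{marginal} if $\theta(x)=1$. The function $M$ is constant exactly when $1-G$ is an involution, and then every point is a marginal maximizer. Otherwise there are at most countably many maximizers, because $M$ is analytic on $(0,1)$.

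\begin{theorem}\label{thm1}
Assume {\rm (D)} and {\rm (K)}. Then $\rho(\{0\})=\max M$. For $I\subset[0,1]$ put
\[
\Lambda_\eps(I)=\sigma\int_I\sqrt{\frac{2g''(x)}{w(\eps)-M(x)}}\ \rd x\ .
\]
The following hold as $\eps\to0$.
\begin{itemize}
\item[(a)] If there is no marginal maximizer, then $\Delta=O(\eps^\kappa)$ for some $\kappa>0$.
\item[(b)] If there is a marginal maximizer, then $2L\le(1+o(1))\Lambda_\eps([0,1])$.
\item[(c)] In case (b), suppose also that $p(k)>0$ for some $k\ge3$, and that either $M$ is constant or all marginal maximizers lie in $(0,1)$. Then
\begin{equation}\label{master}
\Lambda_\eps([0,1])\sim2L\ .
\end{equation}
\end{itemize}
\end{theorem}

The value of $\rho(\{0\})$ is that found in \cite{BLS}; we recover it along the way. If $p(1)>0$, then $Q(0)>0>Q(1)$, so all maximizers lie in $(0,1)$.

\section{Cavity Analysis}

Rescaling $K$ only shifts $L$ by a constant. We may therefore assume that $\xi=\ln K^2$ has mean zero; its variance is $4\sigma^2$. Fix $\eta\in(0,1/3]$ with $\E e^{2\eta|\xi|}<\infty$. Constants $C$ do not depend on $\eps$ or on the position $a$ used below.

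Let $1/\omega$ be the diagonal element of $(\eps-\ri A)^{-1}$ at the top vertex of a branch. It is real and positive because trees are bipartite. The cavity recursion reads
\begin{equation}\label{cav}
\omega=\eps+\sum_{i=1}^k\frac{K_i^2}{\omega_i}\ ,
\end{equation}
where $k$ has generating function $G$ and the $\omega_i$ are independent copies of $\omega$. Let $\Omega$ be the same expression at the root, and put
\[
q_0=\frac{\eps}{\Omega}\ ,\qquad q_i=\frac{K_i^2}{\omega_i\Omega}\quad(i\ge1)\ .
\]
These numbers sum to one, and $w=\E q_0$.

Marking an edge at the root weights the degree by $k$. The marked tree then consists of two independent branches joined by an edge. Hence, for bounded functions $f$ of the marked tree,
\begin{equation}\label{edge}
\E\sum_{i\ge1}q_if=c\,\E[qf]\ ,\qquad q=\frac{K^2}{K^2+\omega\omega'}\ .
\end{equation}
In particular $c\,\E q=1-w$. Since $q$ is symmetric in the two branches, (\ref{edge}) can be applied at either end of the edge. This symmetry is also exploited in \cite{CS}.

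\subsection{Indicator Variables}

Following the idea of \cite{Ku16}, we run a Boolean recursion alongside (\ref{cav}). We use the negation of the percolation rule,
\begin{equation}\label{ind}
n=\prod_{i=1}^k(1-n_i)\ ,
\end{equation}
which is the rule underlying leaf removal \cite{KS,BLS}.

Let $Q(x)=0$ and $\bar x=1-G(x)$. If the $n_i$ vanish independently with probability $x$, then $n$ vanishes with probability $\bar x$, and vice versa. By Kolmogorov's extension theorem we can thus equip a branch with indicators obeying (\ref{ind}), whose probability of vanishing alternates between $x$ and $\bar x$ from one generation to the next. Sibling branches remain i.i.d. Let $N$ be the sum of the indicators of the neighbours of the root when they vanish with probability $x$. Let $\bar N$ be this sum when they vanish with probability $\bar x$.

\begin{lemma}\label{lem1}
If $Q(x)=0$, then
\[
w-M(x)=\E\Big[q_0+\sum_{i:\,n_i=0}q_i\,;\,N\ge2\Big]+\E\big[q_0\,;\,\bar N\ge1\big]\ .
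\]
\end{lemma}

\begin{proof}
Join two independent branches of opposite types by an edge. One endpoint then receives a total $N$ from its neighbours and the other a total $\bar N$. Let $n$ be the indicator sent along the edge by the first endpoint, and $n'$ that sent by the second. Then $\bar N=0$ is equivalent to $(n,n')=(0,1)$, which in turn is equivalent to $N\ge2$ and $n'=1$. Thus
\[
\one(N\ge2)+\one(\bar N\ge1)=1+\one(N\ge2,\ n'=0)\ .
\]
Multiplying by $cq$ and using (\ref{edge}) gives
\[
\E[1-q_0;N\ge2]+\E[1-q_0;\bar N\ge1]=1-w+\E\Big[\sum_{i:\,n_i=0}q_i\,;N\ge2\Big]\ .
\]
Finally, $\Pp(N\ge2)+\Pp(\bar N\ge1)=1-M(x)$.
\end{proof}

\subsection{A Conservation Law}

In the variables $S=\ln\omega$ and $Y=\xi-S$, with $\xi$ independent of $S$, Eq.~(\ref{cav}) becomes $e^S=\eps+\sum_ie^{Y_i}$. For $\eps\le1$ it implies
\begin{equation}\label{tight}
-L\le S\le L+\ln\Big(1+\sum_iK_i^2\Big)\ .
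\end{equation}
The distribution function $F(a)=\Pp(Y\le a)$ thus rises from $0$ to $1$ essentially within $[-L,L]$. We shall obtain (\ref{master}) by identifying $\Lambda_\eps(I)$ with the distance which $F$ needs to cross $I$.

The mass of $Y$ near $\pm a$ is measured by the even function
\[
m(a)=\E e^{-\eta|Y-a|}+\E e^{-\eta|Y+a|}+e^{-\eta(L+a)}+e^{-\eta(L-a)}\ .
\]
We have $m(a)\ge1$ for $|a|\ge L$, and
\begin{equation}\label{mprop}
m(a+y)\le e^{\eta|y|}m(a)\ ,\quad F(a+1)-F(a)\le e^\eta m(a)\ ,\quad
\sum_{j\in\mathbb Z,\,|j|\le L}m(j)\le C\ .
\end{equation}

\begin{lemma}\label{lem2}
For all $a$,
\[
|1-F(-a)-G(F(a))|\le Cm(a)\ ,\qquad |w-M(F(a))|\le Cm(a)^2\ .
\]
\end{lemma}

\begin{proof}
We may assume $m(a)<1$. For a branch, let $\tau_a=1$ if all children have $Y_i\le a$, and $\tau_a=0$ otherwise. Put $\nu_a^j(\rd s)=\Pp(S-a\in\rd s,\ \tau_a=j)$.

If $\tau_a=0$, then $S\ge\max_iY_i>a$, so $\nu_a^0$ lives on $(0,\infty)$. If $\tau_a=1$ and $\eta\le\beta\le1$, subadditivity gives $e^{\beta(S-a)}\le e^{-\eta(L+a)}+\sum_ie^{-\eta|Y_i-a|}$. Since $G'(1)<\infty$, we obtain
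\begin{equation}\label{mom}
\int e^{-\eta s}\nu_a^0(\rd s)+\int(e^{\eta s}+e^s)\,\nu_a^1(\rd s)\le Cm(a)\ .
\end{equation}
As $\Pp(\tau_a=1)=G(F(a))$, we also have
\begin{equation}\label{mis}
1-F(-a)-G(F(a))=\int\Pp(\xi>s)\,\nu_a^0(\rd s)-\int\Pp(\xi\le s)\,\nu_a^1(\rd s)\ .
\end{equation}
The first claim follows from (\ref{mom}), (\ref{mis}) and Markov's inequality.

Let $N_a$ count the neighbours of the root with $Y_i>a$, and put
\[
R(a)=\E[q_0;N_a\ge2]\ ,\qquad V(a)=\E\Big[\sum_{i:\,Y_i\le a}q_i\,;N_a=1\Big]\ .
\]
By (\ref{edge}), $c\,\E[q(1-\tau_a)]=\Pp(N_a\ge2)-R(a)+V(a)$. We add the same identity at the other end of the edge, with threshold $-a$, and use
\[
q(1-\tau)+q(1-\tau')=q-\tau\tau'+q(1-\tau)(1-\tau')+(1-q)\tau\tau'\ .
\]
The result is the conservation law
\begin{equation}\label{cons}
w=\Phi(F(a),F(-a))+D(a)-V(a)-V(-a)+R(a)+R(-a)\ ,
\end{equation}
with
\begin{align*}
\Phi(x,z)&=g(x)+(1-x)g'(x)+g(z)+(1-z)g'(z)-cG(x)G(z)-1\ ,\\
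D(a)&=c\iint\Pp(Z>s+s')\,\nu_a^0(\rd s)\nu_{-a}^0(\rd s')\\
&\qquad+c\iint\Pp(Z\le s+s')\,\nu_a^1(\rd s)\nu_{-a}^1(\rd s')\ .
\end{align*}
Here $Z$ is the sum of $\xi$ and an independent standard logistic variable, which enters because $q=(1+e^{S+S'-\xi})^{-1}$.

Now $\E e^{2\eta|Z|}<\infty$, so $D(a)\le Cm(a)^2$ by (\ref{mom}). Moreover,
\[
V(a)\le g''(1)\,\E[e^{Y_2-Y_1};Y_1>a\ge Y_2]\le Cm(a)^2\ ,\qquad R(a)\le\eps e^{-a}\le m(a)^3\ .
\]
Finally, $\Phi(x,1-G(x))=M(x)$ and $\partial_z\Phi=g''(z)(1-z-G(x))$. Therefore
\begin{equation}\label{Phi}
|M(x)-\Phi(x,z)|\le\tfrac12g''(1)\,(1-z-G(x))^2\ ,
\end{equation}
and the second claim follows.
\end{proof}

Lemma~\ref{lem1} gives $w\ge\max M$. Lemma~\ref{lem2} and (\ref{mprop}) give $w\le\max M+C/L^2$. Hence $\rho(\{0\})=\max M$, and
\begin{equation}\label{crude}
\Delta\le C/L^2\ ,\qquad m(a)^2\ge\Delta/C\quad\text{for all }a\ .
\end{equation}
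The non-lattice assumption has not been used so far.

\section{The Limit of a Small Regularizer}

Throughout this section $\eps=\eps_n\to0$, and the dependence of $F$, $m$, $L$ and $w$ on $n$ is suppressed.

\subsection{Local Analysis}

Let $\zeta=\xi-\xi'$, with $\xi'$ an independent copy of $\xi$. By (K), the support of its law $P_\zeta$ generates a dense subgroup of $\mathbb R$. Deny's theorem \cite{De} then says that a non-negative Radon measure satisfying $\mu=\theta P_\zeta*\mu$ has a density $\sum_tc_te^{ty}$ with $c_t\ge0$. The sum runs over the at most two real roots of $\theta\,\E e^{t\zeta}=1$.

Let $\mathcal T$ consist of $\pm\eta$ and of these roots for $\theta=\theta(x)$, as $x$ ranges over the maximizers. This set is symmetric and countable.

\begin{lemma}\label{lem3}
Suppose $m_n=m(a_n)\to0$. Along a subsequence, $F(a_n)$ tends to a maximizer $x$, and
\[
m(a_n+y)/m_n\to\int e^{ty}\,\Pi(\rd t)\qquad(y\in\mathbb R)
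\]
for a probability measure $\Pi$ on $\mathcal T$. If $\Pi$ is concentrated at $0$, then $x$ is marginal and
\begin{equation}\label{unit}
\Lambda_\eps\big([F(a_n),F(a_n+1)]\big)\to1\ .
\end{equation}
\end{lemma}

\begin{proof}
Pass to a subsequence along which $F(\pm a_n)\to x_\pm$ and the laws of $Y\mp a_n$, divided by $m_n$, converge vaguely to measures $\mu_\pm$. All these measures give $e^{-\eta|y|}$ an integral of at most one. By Lemma~\ref{lem2}, $x=x_+$ is a maximizer and $x_\mp=1-G(x_\pm)$.

\emph{Linearization.} Let $\varphi$ be continuous with compact support. Inserting $1=\eps e^{-S}+\sum_ie^{Y_i-S}$ gives
\[
\E\varphi(S-a_n)=O(m_n^3)+G'(1)\,\E\Psi(Y-a_n,W_n)\ ,\quad
\Psi(y,W)=\frac{e^y\varphi(\ln(e^y+W))}{e^y+W}\ .
\]
Here $W_n=e^{-a_n}(\eps+\sum_ie^{Y_i})$ is independent of $Y$, and its number of terms $e^{Y_i}$ has generating function $G'(\cdot)/G'(1)$. Since $m_n\to0$, $W_n$ converges in law to a variable which is $0$ with probability $G'(x_+)/G'(1)$ and $\infty$ otherwise. The function $\Psi$ is continuous on $\mathbb R\times[0,\infty]$, vanishes at $W=\infty$, and is bounded by $Ce^{-|y|}$. The same reasoning applies at $-a_n$, so
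\begin{equation}\label{lin}
(\nu^0_{\pm a_n}+\nu^1_{\pm a_n})/m_n\to G'(x_\pm)\,\mu_\pm\qquad\text{vaguely.}
\end{equation}
On $\{\tau_{a_n}=1\}$ the distinguished child has $Y\le a_n$. The computation therefore also shows that $\nu^1_{\pm a_n}/m_n\to0$ vaguely on $(0,\infty)$.

Next we use $Y\mp a_n=\xi-(S\pm a_n)$. As $\E\varphi(\xi-s)=O(e^{-2\eta|s|})$, the bound (\ref{mom}) lets us pass to the limit:
\begin{equation}\label{refl}
\int\varphi\,\rd\mu_\pm=G'(x_\mp)\int\E\varphi(\xi-s)\,\mu_\mp(\rd s)\ .
\end{equation}
Thus $\mu_\pm=\theta(x)P_\zeta*\mu_\pm$. By Deny's theorem both densities are non-negative combinations of exponentials with exponents in $\mathcal T\cap(-\eta,\eta)$.

Convolution with $e^{-\eta|y|}$ multiplies each such exponential by a positive number. The mass which escapes to infinity, and the last two terms of $m$, contribute non-negative multiples of $e^{\pm\eta y}$ to the limit of $m(a_n+y)/m_n$ along a further subsequence. This gives $\Pi$.

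\emph{Second order.} Suppose that $\Pi$ is concentrated at $0$. Then $\mu_\pm$ have constant densities $v_\pm$, not both zero. By (\ref{refl}), $v_\pm=G'(x_\mp)v_\mp$. Hence $\theta(x)=1$, both densities are positive, and
\[
J:=c\,v_+v_-=g''(x_+)v_+^2=g''(x_-)v_-^2>0\ .
\]
By (\ref{lin}), $\nu^0_{\pm a_n}/m_n$ and $\nu^1_{\pm a_n}/m_n$ converge to $v_\mp$ times Lebesgue measure on the positive and on the negative half-line, respectively. The tails of the integrals below are uniformly negligible by (\ref{mom}) and $\E e^{2\eta|Z|}<\infty$.

Expression (\ref{mis}) at $\pm a_n$, divided by $m_n$, tends to $v_\mp\E\xi=0$. By (\ref{Phi}) we may therefore replace $\Phi$ in (\ref{cons}) by $M(F(a_n))+o(m_n^2)$. Next,
\[
D(a_n)/m_n^2\to\tfrac12J\,\E Z^2=J\,(2\sigma^2+\pi^2/6)\ .
\]
In $V(\pm a_n)$ we single out the neighbour $i$ and the neighbour above the threshold. The remaining neighbours lie below the threshold, which gives a factor tending to $g''(x_\pm)$. Their contribution to $e^{\mp a_n}\Omega$ tends to zero in probability, as does that of $\eps$. Hence
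\[
V(\pm a_n)/m_n^2\to J\int_0^\infty\!\!\int_0^\infty\frac{\rd s\,\rd s'}{1+e^{s+s'}}=J\pi^2/12\ .
\]
The terms containing $\pi^2$ cancel in (\ref{cons}), leaving
\begin{equation}\label{local}
w-M(F(a_n))=\big(2\sigma^2g''(x)v_+^2+o(1)\big)\,m_n^2\ .
\end{equation}

The interval in (\ref{unit}) has length $(v_++o(1))m_n$. Since (\ref{mis}) is $o(m_n)$ at both $a_n$ and $-a_n$, we have $Q(F(a_n))=o(m_n)$. Also $Q'(x)=0$, so $Q=o(m_n)$ on the whole interval, and $M$ varies there by $o(m_n^2)$. Now (\ref{local}) gives (\ref{unit}).
\end{proof}

\subsection{Upper Bounds on the Error}

Let $\delta>0$ with $\delta\notin\mathcal T$. There is $\delta_0\in(0,\min(\delta,1))$ such that, for small $\eps$ and either choice of sign,
\begin{equation}\label{grow}
m(a)\le\delta_0\ \text{ and }\ m(a\pm1)\ge e^\delta m(a)
\quad\Longrightarrow\quad m(a\pm2)\ge e^\delta m(a\pm1)\ .
\end{equation}
Indeed, otherwise Lemma~\ref{lem3} would give a measure $\Pi$ with
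\[
\int e^{\pm2t}\rd\Pi\le e^\delta\int e^{\pm t}\rd\Pi\le\Big(\int e^{\pm t}\rd\Pi\Big)^2\ .
\]
This forces $\Pi$ to be concentrated at $\pm\delta\notin\mathcal T$.

\begin{proof}[Proof of Theorem~\ref{thm1}(a) and (b)]
Call an integer $j\in[-L,L]$ \emph{regular} if $m(j)\le\delta_0$ and both $m(j\pm1)<e^\delta m(j)$. From any other integer, (\ref{grow}) shows that $m$ grows geometrically in one direction until it exceeds $\delta_0$. By (\ref{crude}) this takes at most $C_\delta\ln(1/\Delta)$ steps. By (\ref{mprop}), only boundedly many integers in $[-L,L]$ have $m>\delta_0$. So, after enlarging $C_\delta$, there are at least
\[
2L-C_\delta\ln(1/\Delta)
\]
regular integers.

Along any sequence of regular points with $\delta\to0$ and $\eps\to0$, the measure of Lemma~\ref{lem3} obeys $\int\cosh t\,\rd\Pi\le1$. It is thus concentrated at $0$. In case (a) there can consequently be no regular points when $\delta$ and $\eps$ are small. Then $2L\le C_\delta\ln(1/\Delta)$, which is (a).

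In case (b), given $\gamma>0$, every regular $j$ has $\Lambda_\eps([F(j),F(j+1)])\ge1-\gamma$ when $\delta$ and $\eps$ are small. Summing over $j$ gives
\[
\Lambda_\eps([0,1])\ge(1-\gamma)\big(2L-C_\delta\ln(1/\Delta)\big)\ .
\]
At a marginal maximizer $x$ we have $g''(x)>0$ and $M(x)-M(z)=o((z-x)^2)$. It follows that
\begin{equation}\label{log}
\ln(1/\Delta)=o\big(\Lambda_\eps([0,1])\big)\ ,
\end{equation}
which proves (b).
\end{proof}

\subsection{The Lower Bound}

For the reverse inequality we must show that $F$ can neither approach a marginal maximizer exponentially fast nor jump across it. Given any sequence $b_n$, Helly's theorem provides a subsequence along which
\[
F_\pm(y)=\lim_nF(\pm b_n+y)
\]
exist for all $y$. We call these the \emph{profiles} at $b_n$.

\begin{lemma}\label{lem4}
Put $x=F_+(\infty)$, $\bar x=F_-(-\infty)$, $T(y)=x-F_+(y)$ and $\bar T(y)=F_-(-y)-\bar x$. Suppose that $x$ or $\bar x$ is a marginal maximizer in $(0,1)$. Suppose also that $T$ or $\bar T$ is $O(e^{-\gamma y})$ as $y\to\infty$, for some $\gamma>0$. Then $m(b_n)\to0$.
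\end{lemma}

\begin{proof}
We have $L-b_n\to\infty$, and $L+b_n$ is bounded below. Otherwise (\ref{tight}) would place both $x$ and $\bar x$ in $\{0,1\}$. If $y_n\to\infty$ slowly enough, then $F(b_n+y_n)\to x$, $F(-b_n-y_n)\to\bar x$ and $m(b_n+y_n)\to0$. Lemma~\ref{lem2} gives $\bar x=1-G(x)$ and $x=1-G(\bar x)$. In particular $x,\bar x\in(0,1)$ and $G'(x)G'(\bar x)=1$.

Since $S\ge\max_iY_i$, we have $\Pp(S<a)\le G(F(a))$. For a bound in the other direction, keep only the event that at most one child has $Y_i>-b_n-y_n$. The other children and $\eps$ contribute $o(1)$ to $e^{S+b_n}$, so
\[
\liminf_n\Pp(S<-b_n+s)\ge G(\bar x)+G'(\bar x)\big(F_-(s-)-\bar x\big)\ .
\]
Insert these two bounds into $1-F(a)=\Pp(S<\xi-a)$. For the right-continuous versions of $T$ and $\bar T$ we obtain
\[
\bar T(y)\ge\E\big[G(x)-G(x-T(y+\xi))\big]\ ,\qquad
T(y)\ge G'(\bar x)\,\E\bar T(y-\xi)\ .
\]
Both functions are non-increasing and $\xi$ takes both signs, so each is bounded by a constant times the other. Combining the inequalities gives
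\begin{equation}\label{super}
T(y)\ge\E\,h(T(y+\zeta))\ ,\qquad h(s)=G'(\bar x)\big(G(x)-G(x-s)\big)\ .
\end{equation}
The function $h$ is strictly increasing, and $h(s)\sim s$ as $s\to0$.

Suppose $T\not\equiv0$. Since $\zeta$ takes negative values, (\ref{super}) makes $T$ positive everywhere. Exponential decay then yields $s_j\to\infty$ with $T(s_j+1)\le e^{-\gamma/2}T(s_j)$. Let $\varphi$ be a pointwise subsequential limit of $\min\{1,T(s_j+\cdot)/T(s_j)\}$. It is bounded, monotone and non-constant, and (\ref{super}) gives $\varphi\ge\E\varphi(\cdot+\zeta)$.

The difference of the two sides has integral zero, because $\E\zeta=0$. So they agree almost everywhere, and the finite non-zero measure $-\rd\varphi$ is invariant under convolution with $P_\zeta$. This is impossible, since $\E e^{\ri k\zeta}\ne1$ for $k\ne0$.

Hence $T\equiv\bar T\equiv0$, and both profiles are constant. As $F_+(-\infty)=x>0$, (\ref{tight}) now gives $L+b_n\to\infty$ as well. All four terms of $m(b_n)$ therefore tend to zero.
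\end{proof}

\begin{lemma}\label{lem5}
Let $p(k)>0$ for some $k\ge3$, and let $x\in(0,1)$ be a marginal maximizer. If the distance from $x$ to $[F(a_n),F(a_n+1)]$ tends to zero, then $m(a_n)\to0$ and (\ref{unit}) holds.
\end{lemma}

\begin{proof}
It suffices to argue along subsequences. The profiles at $a_n$ satisfy $F_+(0)\le x\le F_+(1)$.

Suppose first that $F_+(-\infty)<x<F_+(\infty)$. Then there are $B,\gamma>0$ such that $F(a_n-B)\le x-\gamma$ and $F(a_n+B)\ge x+\gamma$ for large $n$. Take the indicators of Lemma~\ref{lem1}, which vanish with probability $x$ at the neighbours of the root. Each neighbour satisfies
\[
\Pp(n_i=0,\ Y_i>a_n-B)\ge\gamma\ ,\qquad \Pp(n_i=1,\ Y_i\le a_n+B)\ge\gamma\ .
\]
Consider a root with $k-2$ neighbours of the first kind and two of the second. Lemma~\ref{lem1} gives $\Delta\ge p(k)\gamma^k/(1+2e^{2B})$, contradicting $\Delta\to0$.

So $F_+$ equals $x$ either on $[1,\infty)$ or on $(-\infty,0]$. Lemma~\ref{lem4}, with $b_n=a_n$ or $b_n=-a_n$ respectively, gives $m(a_n)\to0$.

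It remains to show that the measure $\Pi$ of Lemma~\ref{lem3} is concentrated at $0$. If it is not, then $m(a_n\pm1)\ge e^\delta m(a_n)$ for one of the signs, some positive $\delta\notin\mathcal T$, and all large $n$. We may assume that it is the minus sign. Indeed, $m$ is even, and by Lemma~\ref{lem2} the limit $1-G(x)$ of $F(-a_n)$ is again a marginal maximizer in $(0,1)$.

Let $b_n$ be the first of the points $a_n-1,a_n-2,\dots$ at which $m>\delta_0$. By (\ref{mprop}) and (\ref{grow}), $a_n-b_n\to\infty$ and $m(b_n+j)\le Ce^{-\delta j}$ for $0\le j\le a_n-b_n$. Summing the increments of $F$ shows that the profiles at $b_n$ have $F_+(\infty)=x$ and $T(y)=O(e^{-\delta y})$. Lemma~\ref{lem4} gives $m(b_n)\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}(c)]
Let $X\subset(0,1)$ be a compact set of marginal maximizers, and let $\gamma>0$. By Lemma~\ref{lem5} and compactness, $X$ has an open neighbourhood $U\subset(0,1)$ with the following property. For small $\eps$, every interval $[F(j),F(j+1)]$, $j\in\mathbb Z$, which meets $U$ has $|j|<L$ and $\Lambda_\eps$-measure at most $1+\gamma$. These intervals cover $U$, so
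\[
\Lambda_\eps(U)\le(1+\gamma)(2L+1)\ .
\]

If $M$ is constant, take $X=[\gamma,1-\gamma]$. The complement of $U$ then carries a fraction $O(\gamma)$ of $\Lambda_\eps([0,1])$.

Otherwise, let $X$ be the set of all marginal maximizers. The maximizers outside $U$ are simple zeros of $Q$ and form a compact set, so there are finitely many. Near each such point $z$ we have
\[
M(z)-M(x)\ge g''(x)(x-z)^2/C\ .
\]
This also holds if $z=0$ and $g''(0)=0$, because $g''$ is then asymptotic to a multiple of a power of $x$. Thus $\Lambda_\eps([0,1]\setminus U)=O(\ln(1/\Delta))$, which is negligible by (\ref{log}).

In both cases we let $\gamma\to0$ and combine the result with (b).
\end{proof}

\section{Results and Discussion}

We can now separate the giant component from the finite clusters.

\begin{theorem}\label{thm2}
Assume {\rm (D)}, {\rm (K)} and $G'(1)>1$. Then $\Delta_{\rm fc}=O(\eps^\kappa)$ for some $\kappa>0$, and (\ref{main}) holds. The limit in (\ref{main}) is at most $\frac12c\sigma^2$. For each weight distribution satisfying {\rm (K)}, the factor $\frac12$ is best possible over this class of degree distributions.
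\end{theorem}

\begin{proof}
Let $u<1$ be the smallest root of $u=G(u)$ in $[0,1]$. If $u=0$, the finite clusters are isolated vertices and $\Delta_{\rm fc}=0$. If $u>0$, the tree conditioned to be finite belongs to the ensemble with generating functions $g(ux)/g(u)$ and $G(ux)/u$. For that ensemble $\theta\le G'(u)^2<1$, so Theorem~\ref{thm1}(a) bounds $\Delta_{\rm fc}$. It therefore suffices to prove (\ref{main}) for $\Delta$.

Supercriticality implies $p(k)>0$ for some $k\ge3$. If $1-G$ is an involution, then $w-M\equiv\Delta$, and (\ref{master}) is the first case of (\ref{main}). Otherwise $M<\max M$ almost everywhere, so $\sqrt\Delta\,\Lambda_\eps([0,1])\to0$ by dominated convergence. Theorem~\ref{thm1}(a) or (b) then gives $L^2\Delta\to0$. The upper bound follows from $(\int_0^1\sqrt{g''})^2\le\int_0^1g''\le c$.

For optimality, let $0<r<1$ and $\ell=-\ln(1-r)$, and take
\begin{equation}\label{example}
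p(k)=\frac{r^k}{(\ell-r)\,k}\ ,\qquad k\ge2\ .
\end{equation}
Then $G'(1)=1/(1-r)>1$, and $1-G(x)=(1-x)/(1-rx)$ is an involution. Also $g''(x)=r^2(\ell-r)^{-1}(1-rx)^{-2}$, so
\begin{equation}\label{amp}
\Delta_{\rm gc}(\eps)\sim\frac{\ell^2}{2(\ell-r)}\,\frac{\sigma^2}{\ln^2\eps}\ .
\end{equation}
As $r\to0$, the first factor tends to $1$ and $c$ tends to $2$.
\end{proof}

The offspring distribution belonging to (\ref{example}) is geometric. Its involution property is known from the work of Martin and Stasi\'nski on minimax recursions \cite{MS}. In this ensemble $u=0$ and $M\equiv0$. The giant component thus carries the whole spectrum, and the whole apparent weight of the central peak is spurious.

There are $c/2$ edges per vertex. Theorem~\ref{thm2} therefore says that Dyson's chain is the extreme case per edge. It is not the extreme case per vertex: the first factor in (\ref{amp}) exceeds $1$ for every $r$, and it diverges as $r\to1$.

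For Erd\H{o}s-R\'enyi graphs, $g(x)=G(x)=e^{c(x-1)}$. At $c=e$ we have $\theta\le1$, with equality only at the zero $x_0=1-1/e$ of $Q$. This point is thus the unique maximizer, and it is marginal. Expansion gives $g''(x_0)=e$ and $M(x_0)-M(x)\sim e^3(x-x_0)^4/24$. Using $\int_0^\infty(1+y^4)^{-1/2}\rd y=\Gamma(\frac14)^2/(4\sqrt\pi)$ in (\ref{master}), we find
\begin{equation}\label{ER}
\Delta_{\rm gc}(\eps)\sim\frac{3\,\Gamma(\frac14)^8}{8\pi^2e}\,\frac{\sigma^4}{\ln^4\eps}\qquad(c=e)
\end{equation}
for every weight distribution satisfying (K). For the centred Gaussian weights used in \cite{Ku16}, $\sigma^2=\pi^2/8$.

These errors are not caused by the tails of the Lorentzian. Suppose that $\Delta_{\rm gc}=(\alpha+o(1))L^{-j}$, as in (\ref{main}) or (\ref{ER}), and put $t=L^B$ with $B$ large. Pointwise comparison of the integrands gives
\[
\Delta_{\rm gc}(\eps/t)-t^{-2}\le\rho_{\rm gc}(0<|\lambda|\le\eps)\le(1+t^{-2})\,\Delta_{\rm gc}(t\eps)\ .
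\]
Hence the integrated density $\rho_{\rm gc}(0<|\lambda|\le\eps)$ is also $(\alpha+o(1))L^{-j}$. Now let $f$ be any bounded measurable window which is continuous at $0$, has $f(0)=1$, and decays at least like a power at infinity. Splitting the integral at $|\lambda|=\eps/t$ and $|\lambda|=t\eps$ gives
\[
\int f(\lambda/\eps)\,\rho_{\rm gc}(\rd\lambda)-\rho_{\rm gc}(\{0\})=(\alpha+o(1))L^{-j}\ .
\]
The window may change sign, so this covers linear extrapolation from finitely many fixed multiples of $\eps$. In the ensemble (\ref{example}), every such scheme needs $\ln(1/\eps)$ of order $\delta^{-1/2}$ to bring its error down to $\delta$, even if the cavity equations are solved exactly.

Our results concern integrated densities, and they do not say whether the states near zero are localized. For lattice weights obeying the moment condition, which include the constant weights behind the estimate of the localized fraction in \cite{Ku16}, we have proved only the bound $\Delta\le C/L^2$ of (\ref{crude}). If $M$ is non-constant and has a marginal maximizer at an endpoint, we have proved only the inequality of Theorem~\ref{thm1}(b), which suffices for (\ref{main}).

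To conclude, under (D) and (K) the removal of finite clusters from a supercritical ensemble changes the error in the central peak by at most a power of $\eps$. Any logarithmic error belongs to the giant component, and the sharp worst case is $\sigma^2/\ln^2\eps$ per edge.

\end{document}
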